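# A Short Proof That Reversible Languages Can Be Inferred Efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin proved that the smallest $k$-reversible language containing a finite sample can be computed in polynomial time, and that guessing this language identifies the $k$-reversible languages in the limit from positive data. A short, self-contained proof is given that treats all $k\ge 0$ together. It rests on two observations. If each backward arc of the prefix tree is labeled with the symbol read $k$ steps earlier, then no lookahead test is needed during merging. Also, every long string of a regular language is forced into a $k$-reversible guess by three shorter ones. Over a fixed alphabet, the canonical acceptor for a sample of size $n$ is found in time $O(n\alpha(n))$ for $k=0$ and $O(n\log n)$ for every $k$, with constants independent of $k$. The results on inference from positive and negative data follow.

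**Key Words and Phrases:** identification in the limit, reversible languages, state merging, characteristic samples

## 1. *Introduction*

A learner who sees only members of a language is never told that a guess is too large. A safe policy is to guess the smallest admissible language that contains the examples. For this policy to succeed, that language must exist, it must be computable at reasonable cost, and finitely many examples must suffice to make it equal the target. Gold [3] showed that no policy identifies all regular languages from positive examples.

Angluin [1] showed that the safe policy succeeds for the $k$-reversible languages. Her result has three parts. Here the alphabet is fixed, and $n$ is the total length of the sample plus one.

- An algorithm finds the canonical acceptor of the smallest $k$-reversible language containing a given finite sample [1, Theorems 26 and 31].
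- On any positive presentation of a $k$-reversible language, its guesses converge to the canonical acceptor of that language [1, Theorems 27 and 32].
- It runs in time $O(n\alpha(n))$ for $k=0$, where $\alpha$ is the inverse Ackermann function, and in time $O(kn^3)$ for $k\ge1$ [1, Theorems 28 and 33].

She deduced that $k$ need not be known if negative examples are also supplied [1, Theorems 34, 35, and 37]. Later authors obtained faster algorithms [8, 9], allowed regular targets outside the class [7], and treated larger families of languages [2, 4].

This paper proves all of the statements of Angluin just listed by a shorter route. The algorithm first merges the sample strings that end in the same $k$ symbols, and then applies a single rule that does not mention $k$. Its correctness is checked against an arbitrary $k$-reversible acceptor, so no theory of canonical reversible acceptors is required. Convergence follows by considering a shortest counterexample. Beyond elementary automata theory, we import only the time bounds for set union and for automaton minimization.

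Section 2 illustrates the algorithm, and Section 3 fixes notation. Section 4 contains the convergence argument. Section 5 defines and analyzes the algorithm, and Section 6 adds negative examples. Section 7 compares the proof with earlier ones and records what is borrowed from them. Section 8 concludes.

## 2. *An Informal Example*

Take $S=\{01,001,011\}$ and draw the tree of its prefixes. Each forward arc is labeled with the symbol it appends. Now add backward arcs, from a prefix to its parent. A backward arc is labeled with a barred copy of the symbol standing $k$ places before the last symbol of the prefix. If there is no such symbol, the arc is omitted.

| Backward arc | Label for $k=0$ | Label for $k=1$ |
|---|---|---|
| $0\to\lambda$ | $\bar0$ | omitted |
| $00\to0$ | $\bar0$ | $\bar0$ |
| $01\to0$ | $\bar1$ | $\bar0$ |
| $001\to00$ | $\bar1$ | $\bar0$ |
| $011\to01$ | $\bar1$ | $\bar1$ |

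Merge the sample strings that end in the same $k$ symbols. For both values of $k$, this merges all three. Thereafter, whenever two arcs with the same label leave merged vertices, merge their ends.

For $k=1$, the arcs labeled $\bar0$ from $01$ and $001$ force us to merge $0$ with $00$. Nothing else is forced, and the forward arcs now form an acceptor for $00^*11^*$.

For $k=0$, the arcs labeled $\bar1$ merge $0$, $00$, and $01$. The arcs labeled $\bar0$ then merge these with $\lambda$, and the guess is $(0+1)^*$.

## 3. *Definitions and Notation*

Fix a finite nonempty alphabet $U$, and let $\lambda$ be the empty string. An *acceptor* is a deterministic finite automaton in which transitions may be undefined and every state is reachable. We allow the empty acceptor, which accepts nothing. The state that $A$ reaches on input $x$, if there is one, is written $A(x)$. The *canonical acceptor* of a regular language is its minimal deterministic automaton with the dead state, if any, removed.

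A string of length $k$ is a *$k$-leader* of a state if it labels a path ending in that state. An acceptor is *$k$-reversible* if two states with a common $k$-leader are equal whenever

- both are final, or
- they have a common $a$-successor for some $a\in U$.

A language is *$k$-reversible* if it has a $k$-reversible acceptor, and *reversible* if it is $k$-reversible for some $k$. These are the definitions of [1], read in the forward direction. Requiring reachability loses nothing, since deleting unreachable states preserves both the language and $k$-reversibility.

For a given $k$, the *window* $\sigma(x)$ is the suffix of $x$ of length $\min(k,|x|)$. If $\sigma(x)=\sigma(y)$, then $\sigma(xa)=\sigma(ya)$ for every $a\in U$. If two distinct strings have the same window, that window has length $k$.

A *sample* is a finite set of strings, and its *size* is their total length plus one. A *positive presentation* of $L$ is an infinite sequence whose range is $L$. A *complete presentation* of $L$ lists all of $U^*$, with each string marked according to its membership in $L$. A sequence of acceptors *converges* to $A$ if all but finitely many of its terms are isomorphic to $A$.

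Running times refer to a unit-cost random access machine. Their constants may depend on $U$ but not on $k$.

## 4. *Reversible Languages*

**LEMMA 1.** *If a $k$-reversible acceptor $B$ accepts $xz$ and $yz$, and $\sigma(x)=\sigma(y)$, then $B(x)=B(y)$.*

PROOF. We use induction on $|z|$. We may assume $x\ne y$, so that $\sigma(x)$ is a common $k$-leader of $B(x)$ and $B(y)$. If $z=\lambda$, both states are final. If $z=az'$, then $B(xa)=B(ya)$ by induction, so they have a common $a$-successor. In either case they are equal. □

**THEOREM 2.** *Let $L$ be the language of any acceptor $C$ with $m$ states. A $k$-reversible language that contains all strings of $L$ shorter than $2m+k$ contains $L$.*

PROOF. Let $B$ be a $k$-reversible acceptor that accepts those strings. Suppose that $B$ rejects some string of $L$, and let $w$ be a shortest one. Then $w=uvz$ with $|v|=k$ and $|u|,|z|\ge m$.

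Let $u'$ be a shortest string with $C(u')=C(u)$, and let $z'$ be a shortest string leading from $C(uv)$ to a final state. Both have length less than $m$. Hence
$$uvz',\qquad u'vz',\qquad u'vz$$
belong to $L$ and are shorter than $w$, so $B$ accepts all three. By Lemma 1, the first two give $B(uv)=B(u'v)$. The third then shows that $B$ accepts $uvz$, a contradiction. □

*Remark 3.* Although we shall not need it, the same argument gives a sufficient set of at most $m\sum_{i=0}^{k+1}|U|^i$ strings. Order strings by length and then alphabetically. Let $K$ consist of the strings $xyz\in L$ such that $x$ is the least string reaching $C(x)$, $|y|\le k+1$, and $z$ is the least string completing $xy$ to a member of $L$.

Suppose that $B$ is $k$-reversible and accepts all of $K$, and that $w$ is the least string of $L$ it rejects. Let $x$ be the longest prefix of $w$ that is the least string reaching its state. Since $w\notin K$, we have $w=xavz$ with $a\in U$, $|v|=k$, and $z$ not the least completion. Also, $u=xa$ is not the least string reaching $C(u)$. Taking the least choices for $u'$ and $z'$ gives the same contradiction.

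## 5. *The Inference Algorithm*

### 5.1. The Algorithm FOLD

The input is an integer $k\ge0$ and a sample $S$. If $S$ is empty, the result is the empty acceptor. Otherwise let $P$ be the set of prefixes of strings in $S$. Form a graph on $P$ with the following arcs for each $xa\in P$, where $a\in U$:

- a *forward arc* $x\to xa$ labeled $a$;
- if $|x|\ge k$, a *backward arc* $xa\to x$ labeled $\bar b$, where the symbol $b$ is defined by
$$\sigma(x)\,a=b\,\sigma(xa).\tag{1}$$

Thus $a$ is the symbol entering the window and $b$ is the symbol leaving it. Barred labels are distinct from unbarred ones. There are $2|U|$ labels, and at most one arc with a given label leaves any vertex.

Call an equivalence relation on $P$ *stable* if

- **(S1)** strings of $S$ with the same window are related, and
- **(S2)** equally labeled arcs from related vertices end at related vertices.

The universal relation is stable, and an intersection of stable relations is stable. Hence there is a least stable relation $\sim$. Write $[x]$ for the class of $x$.

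Define $A=A_k(S)$ to have these classes as its states. The initial state is $[\lambda]$, the final states are the classes $[x]$ with $x\in S$, and there is an $a$-transition from $[x]$ to $[xa]$ whenever $xa\in P$. By (S2), $A$ is deterministic. Since $A(x)=[x]$ for all $x\in P$, it accepts every string of $S$, and each state lies on an accepting path.

Let $L_k(S)$ be the language of $A$. The algorithm FOLD computes $\sim$ and outputs the canonical acceptor of $L_k(S)$. Its implementation is given in Section 5.4.

### 5.2. The Correctness of FOLD

**LEMMA 4.** *Let $B$ be a $k$-reversible acceptor that accepts every string of the nonempty sample $S$, and let $A=A_k(S)$. If $w\in U^*$, $x\in P$, and $A(w)=[x]$, then $\sigma(w)=\sigma(x)$, and $B(w)$ is defined and equals $B(x)$.*

PROOF. For arbitrary strings, write $x\equiv y$ if $\sigma(x)=\sigma(y)$ and the states $B(x)$ and $B(y)$ are defined and equal. Since $B(x)$ is defined for all $x\in P$, this is an equivalence relation on $P$, and
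$$y\equiv x\ \text{ and }\ xa\in P\quad\Longrightarrow\quad ya\equiv xa.\tag{2}$$

We claim that $\equiv$ is stable on $P$. Lemma 1 with $z=\lambda$ gives (S1), and (2) gives (S2) for forward arcs. Suppose that $xa\equiv ya'$ and that the backward arcs from these two vertices are both labeled $\bar b$. By (1),
$$\sigma(x)a=b\,\sigma(xa)=b\,\sigma(ya')=\sigma(y)a'.$$
So $a=a'$, and $\sigma(x)=\sigma(y)$ is a common $k$-leader of $B(x)$ and $B(y)$. These states have the common $a$-successor $B(xa)$, so they are equal and $x\equiv y$. This proves the claim. Consequently $x\sim y$ implies $x\equiv y$.

We now show by induction on $|w|$ that $A(w)=[x]$ implies $w\equiv x$. If $w=\lambda$, then $w\sim x$. If $w=w'a$, the last transition provides a string $y\in P$ with $A(w')=[y]$, $ya\in P$, and $ya\sim x$. By induction $w'\equiv y$, and (2) gives $w\equiv ya\equiv x$. □

**THEOREM 5.** *For every $k\ge0$ and every sample $S$, the language $L_k(S)$ is the smallest $k$-reversible language containing $S$.*

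PROOF. The empty sample is trivial. Otherwise let $A$ and $B$ be as in Lemma 4. If $A$ accepts $w$, then $A(w)=[x]$ for some $x\in S$, so $B(w)=B(x)$ is final. Hence $L_k(S)$ is contained in every $k$-reversible language that contains $S$.

To finish, we check that $A$ is $k$-reversible. If $v$ is a $k$-leader of $[x]$, then $A(uv)=[x]$ for some $u$, by reachability. Lemma 4, applied with the one-state acceptor of $U^*$ as $B$, gives $\sigma(x)=v$. Thus, if two states have the common $k$-leader $v$, all their members have window $v$.

If both states are final, they are equal by (S1). If they have a common $a$-successor, they can be written $[x]$ and $[y]$ with $xa,ya\in P$ and $xa\sim ya$. The backward arcs $xa\to x$ and $ya\to y$ both exist, and both carry the barred first symbol of $va$. So $[x]=[y]$ by (S2). □

### 5.3. Identification in the Limit

**THEOREM 6.** *Let $L$ have an acceptor with $m$ states, and let the sample $S\subseteq L$ contain all strings of $L$ shorter than $2m+k$. Then $L_k(S)$ is the smallest $k$-reversible language containing $L$. In particular, if $L$ is $k$-reversible, the outputs of FOLD on the initial segments of any positive presentation of $L$ converge to the canonical acceptor of $L$.*

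PROOF. By Theorems 5 and 2, $L_k(S)$ is $k$-reversible and contains $L$. Any $k$-reversible language containing $L$ contains $S$, and therefore contains $L_k(S)$. Finally, the finitely many strings of $L$ shorter than $2m+k$ all occur in some initial segment of the presentation. □

### 5.4. The Running Time of FOLD

We use two standard bounds.

- Starting from at most $n$ singleton sets, any sequence of $O(n)$ UNION and FIND operations can be executed in time $O(n\alpha(n))$ [11].
- A deterministic automaton with $O(n)$ states over a fixed alphabet can be minimized in time $O(n\log n)$ [5].

**THEOREM 7.** *For a sample $S$ of size $n$, the acceptor $A_k(S)$ can be constructed in time $O(n\alpha(n))$. FOLD runs in time $O(n\alpha(n))$ for $k=0$ and $O(n\log n)$ for every $k$.*

PROOF. The graph has at most $n$ vertices. It is built as a trie in time $O(n)$, since the backward arc from $a_1\cdots a_i$, for $i>k$, has label $\bar a_{i-k}$. Using a second trie that holds the windows of the sample strings, pair each sample string with the first one having the same window. This also takes time $O(n)$. Put these pairs, at most $n$ in number, on a list.

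We maintain a partition of $P$, initially into singletons. Each block has a table with at most one entry per label. Initially the table of $\{x\}$ gives the ends of the arcs from $x$. Repeat the following step until the list is empty.

> Remove a pair from the list. If its members lie in different blocks, unite the blocks and combine their tables. Whenever both tables have an entry for the same label, keep one entry and put the pair of entries on the list.

Let $\approx$ be the equivalence relation generated by the current blocks and the listed pairs. It satisfies (S1) at the start, and no step shrinks it. The following assertions hold initially and are preserved by each step.

1. If some arc labeled $c$ starts in a block, the block has a $c$-entry. Any such entry is the end of one of these arcs and is $\approx$-related to the ends of all of them.
2. The relation $\approx$ is contained in $\sim$.

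The first is preserved because a discarded entry is paired with the retained one. The second is preserved because each new pair consists of the ends of equally labeled arcs from $\sim$-related vertices. When the list is empty, the blocks are the classes of $\approx$. This relation is stable by assertion 1, so it equals $\sim$ by assertion 2.

There are fewer than $n$ unions, and each adds at most $2|U|$ pairs to the list. Thus the loop and the writing out of $A_k(S)$ require $O(n)$ set operations and $O(n)$ other work.

For $k\ge1$, we finish by minimizing. For $k=0$, all windows are equal, so by Lemma 1 no string leads from two distinct states to acceptance. Since every state lies on an accepting path, $A_0(S)$ is already canonical. □

### 5.5. Adding a String to the Sample

The computation can be resumed when a new string arrives. Make each new prefix a singleton block with an empty table. Enter the end of each new arc in the table of the block where the arc starts. If that entry is occupied, put the two ends on the list instead. Pair the new string with an earlier sample string having the same window, if there is one, and restart the loop.

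The new relation $\sim$ contains the old one, because its restriction to the old graph is stable. Hence assertions 1 and 2 still hold. The total cost of all updates is $O(n\alpha(n))$, where $n$ is the size of the final sample. This excludes the cost of reading repeated examples and of writing out and minimizing intermediate guesses.

## 6. *Negative Examples*

Let $S^+$ and $S^-$ be disjoint samples whose union has size $n$. The algorithm SEARCH constructs $A_k(S^+)$ for $k=0,1,2,\ldots$, stopping at the first one that accepts no string of $S^-$. It outputs the equivalent canonical acceptor.

**THEOREM 8.** *SEARCH stops at the least $k$ for which some $k$-reversible language contains $S^+$ and avoids $S^-$. Its output accepts the smallest such language. This $k$ is less than $n$, and the running time is $O((k+1)n\alpha(n)+n\log n)$.*

PROOF. By Theorem 5, such a language exists exactly when $L_k(S^+)$ avoids $S^-$, and then $L_k(S^+)$ is the smallest one. For $k=n-1$, every string of $S^+$ is its own window. Equality is then stable, so $L_k(S^+)=S^+$ and the test succeeds. Each round costs $O(n\alpha(n))$, including the test, and only the last acceptor is minimized. □

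**THEOREM 9.** *On the initial segments of any complete presentation of a reversible language $L$, the outputs of SEARCH converge to the canonical acceptor of $L$.*

PROOF. Let $k$ be least such that $L$ is $k$-reversible. By Theorem 6, from some stage on, $L_j(S^+)$ is the smallest $j$-reversible language $M_j$ containing $L$, for every $j\le k$. We have $M_k=L$. For each $j<k$ we have $M_j\ne L$, so we may choose a string of $M_j\setminus L$. Once these $k$ strings have also appeared in $S^-$, SEARCH rejects every $j<k$ and stops at $k$. □

## 7. *Comparisons with Earlier Proofs*

Several ingredients come from Angluin [1]: merging the states of a prefix tree, seeking the finest suitable partition, and implementing the merges with set union and tables. Lemma 1 is her Remark 11, and for $k=0$ FOLD is essentially her algorithm ZR. The same kind of merging appears in the equivalence test of Hopcroft and Karp [6] and in the graph foldings of Stallings [10]. The savings over her proof are as follows.

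| Task | In [1] | Here |
|---|---|---|
| The guess is smallest | The canonical acceptor is shown to be $k$-reversible, a quotient of the prefix tree is embedded in it, and partitions are compared (Lemmas 1, 6, 13, 25, 30). | One comparison with an arbitrary $k$-reversible acceptor (Lemma 4). |
| The guesses converge | A sample is built from states, transitions, and $k$-leaders, and is verified by induction on left quotients (Theorems 9, 16). | A shortest missing string is forced by three shorter ones (Theorem 2). |
| The algorithm is fast | There are two algorithms. For $k\ge1$, matrices of common leaders are recomputed after each merge (Theorems 28, 33). | One loop, in which $k$ does not appear (Theorem 7). |

The closest later work is Fernau's theory of function distinguishable languages [2]. It contains the idea of merging only strings on which a given function, such as $\sigma$, agrees. Its proof keeps Angluin's plan, with a canonical automaton enlarged to record the function and an explicitly constructed characteristic sample. We need neither object. Moreover, equation (1) lets a single symbol serve as a backward label, so the merging loop never stores or compares windows.

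Koshiba, Mäkinen, and Takada [8] already obtained almost linear updating time, by way of even linear grammars, and Mäkinen [9] describes a linear-time method for $k=0$. The conclusion in Theorem 6 that the guesses approach the smallest $k$-reversible superset of any regular target is due to Kobayashi and Yokomori [7].

Our account of the work after [1] rests on published abstracts and on recollection, not on a line-by-line comparison. We claim no priority for the conclusions. The contribution is the proof, in particular the labeling (1) and the argument for Theorem 2.

## 8. *Conclusions*

Inference of $k$-reversible languages requires no more machinery than the case $k=0$. In the algorithm, $k$ affects only the initial merges and the delay in the backward labels. In the convergence proof, it is only the length of the middle factor that stays fixed while the two ends of a string are shortened.

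## References

1. ANGLUIN, D. Inference of reversible languages. *J. ACM 29*, 3 (1982), 741–765.
2. FERNAU, H. Identification of function distinguishable languages. In *Algorithmic Learning Theory*, Lecture Notes in Artificial Intelligence 1968, Springer, 2000, pp. 116–130.
3. GOLD, E.M. Language identification in the limit. *Inf. Control 10* (1967), 447–474.
4. HEAD, T., KOBAYASHI, S., AND YOKOMORI, T. Locality, reversibility, and beyond: Learning languages from positive data. In *Algorithmic Learning Theory*, Lecture Notes in Artificial Intelligence 1501, Springer, 1998, pp. 191–204.
5. HOPCROFT, J.E. An $n\log n$ algorithm for minimizing states in a finite automaton. In *Theory of Machines and Computations*, Academic Press, 1971, pp. 189–196.
6. HOPCROFT, J.E., AND KARP, R.M. A linear algorithm for testing equivalence of finite automata. Tech. Rep. 71-114, Cornell Univ., 1971.
7. KOBAYASHI, S., AND YOKOMORI, T. Learning approximately regular languages with reversible languages. *Theor. Comput. Sci. 174* (1997), 251–257.
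8. KOSHIBA, T., MÄKINEN, E., AND TAKADA, Y. Learning deterministic even linear languages from positive examples. *Theor. Comput. Sci. 185* (1997), 63–79.
9. MÄKINEN, E. On inferring zero-reversible languages. *Acta Cybern. 14* (2000), 479–484.
10. STALLINGS, J.R. Topology of finite graphs. *Invent. Math. 71* (1983), 551–565.
11. TARJAN, R.E. Efficiency of a good but not linear set union algorithm. *J. ACM 22*, 2 (1975), 215–225.
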